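\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{claimproof}{\par\noindent\textit{Proof of Claim \theclaim:}\ }{\hfill$\dashv$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\Kv}{\mathsf{Kv}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\BELAS}{\mathbf{BELAS}}
\newcommand{\PALAS}{\mathbf{PALAS}}
\newcommand{\DELAS}{\mathbf{DELAS}}
\newcommand{\lr}[1]{\langle #1\rangle}

\title{Trading Variables for \textit{De Re} Updates}
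\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic epistemic logic with assignments of Cohen, Tang and Wang, updates can be eliminated at the cost of fresh variables. We ask whether the trade can be reversed: do updates allow a fixed number of variables to express every sentence? We answer this for all finite vocabularies with at least one name, for public announcements and for event models without factual change. We consider arbitrary models, and S5 models with S5 events, allowing infinite models in both cases. Either one variable suffices or no finite number does. Over S5, one variable suffices with announcements exactly when there is one agent, one name and no predicate of positive arity. With event models it suffices in exactly one further case: there are several agents and all predicates are at most unary. Over arbitrary models no finite number ever suffices.
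\end{abstract}

\section{Introduction}

Reduction axioms are a standard tool of dynamic epistemic logic. They show that public announcements \cite{Plaza} and event models \cite{BMS} add no expressive power to basic epistemic logic. For knowledge of \emph{values}, obtaining such axioms has led to a series of richer static languages. These have operators for conditional knowledge of a value \cite{WF}, for dependence between values \cite{Baltag}, and for narrowing a value down to a few candidates \cite{BS}.

Cohen, Tang and Wang \cite{CTW} proposed a uniform alternative, based on the assignment operator $[x:=t]$ of \cite{WS}. A variable stores the present value of a name, and ordinary modalities can then refer to that object. Thus $[x:=a]\K_i\,x\approx a$ expresses knowing the value of $a$, and $[x:=a][!x\approx a]$ is the public inspection of \cite{EGW}. Their announcement logic $\PALAS$ and their event model logic $\DELAS$ both reduce to the static logic $\BELAS$.

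\subsection{The price of a reduction}

The new ingredient of that reduction is the axiom
\[
[!\psi][x:=t]\phi\ \leftrightarrow\ [z:=x][x:=t][!\psi[z/x]]\phi\qquad(z\text{ fresh}).
\]
On the left, the old value of $x$ has already acted on the model and can be forgotten. On the right, it must be kept in a second variable. So an update can serve as memory. For example, the one-variable sentence
\[
[x:=a]\hK_i\lr{!x\not\approx a}\;[x:=a]\hK_i\lr{!x\not\approx a}\;[x:=a]\hK_i\,x\not\approx a
\]
says, over S5, that $i$ considers at least four values of $a$ possible. Longer sentences of the same shape count as far as we like. \textbf{Can updates replace all but a fixed number of variables?}

The following table gives the least positive number of variables that suffices to express every sentence, with $\infty$ when there is none. In the S5 rows, the event models are S5 as well.
\begin{center}
\begin{tabular}{ll|cc}
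models & vocabulary & announcements & event models\\
\hline
S5 & one agent, one name, all arities $0$ & $1$ & $1$\\
S5 & one agent, otherwise & $\infty$ & $\infty$\\
S5 & several agents, all arities $\le 1$ & $\infty$ & $1$\\
S5 & several agents, some arity $\ge2$ & $\infty$ & $\infty$\\
arbitrary & any & $\infty$ & $\infty$
\end{tabular}
\end{center}
The third row is the most striking. Although $\PALAS$ and $\DELAS$ are equally expressive, event models with one variable express more than announcements with any fixed number of variables. Private and public updates are known to differ in expressive power when common knowledge is available \cite{BMS}. Here they are separated without it.

\subsection{Updates as memory}

An announcement can write on a model only by erasing part of it. This is more useful than it may seem, since a little erasing can mark an object while leaving nearly everything intact. Our main lower bound therefore needs two structures with a very fragile difference. Every deletion definable from a few parameters is either a finite change that leaves no usable mark, or makes the structures elementarily equivalent. An event model, in contrast, can also copy worlds. With two agents we can use the copies to record an object in the agents' higher-order uncertainty, without losing the information we still need.

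Whether boundedly many variables suffice is a classical question in first-order and temporal logic, where it is tied to the existence of a finite basis of connectives \cite{Gabbay,IK}. The assignment operator is a relative of predicate abstraction \cite{Fitting} and of the freeze quantifier \cite{DL}. Using a changing model as storage is the idea behind memory logics \cite{AFFM}. These have a dedicated store, whereas our updates cannot change any atomic fact. To our knowledge, the effect of epistemic updates on the number of variables has not been studied.

Some of our methods have familiar sources. The fragile structures are built by amalgamation in the style of Fra\"iss\'e and Hrushovski \cite{Hodges,Hrushovski}. Building two different infinite graphs so that their deletions match is an idea from counterexamples to graph reconstruction \cite{BEHLP}. There a single vertex or edge is deleted, while we must treat all definable deletions. Section~\ref{sec.binary} uses parity flips in the manner of \cite{CFI}.

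Our main contributions are the following.
\begin{itemize}
\item Over S5, except for the vocabularies in the first row, some static sentence with $5k+30$ variables is not expressible with $k$ variables and announcements. The proof uses infinite models.
\item Over S5, with several agents and at most unary predicates, every sentence can be effectively rewritten with one variable and S5 event models.
\item This rewriting becomes impossible, for any fixed number of variables, if we add a binary predicate or pass to arbitrary models.
\end{itemize}

\paragraph{Structure of the paper} Section~\ref{sec.basic} recalls the logics and states the classification. Section~\ref{sec.pa} treats announcements and Section~\ref{sec.em} treats event models. Section~\ref{sec.future} lists some open questions.

\section{Assignments with finitely many variables}\label{sec.basic}

\subsection{Language and semantics}

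A \emph{vocabulary} consists of finite non-empty sets of agents and of names, and a finite set of predicates, possibly of arity $0$. Equality is always available. A vocabulary is \emph{monadic} if all its predicates have arity at most $1$. It is \emph{minimal} if it has one agent, one name and only predicates of arity $0$.

\begin{definition}[Languages \cite{CTW}]
A term $t$ is a variable or a name. The formulas of $\DELAS$ are
\[
\phi::=t\approx t\mid P\vec t\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid[x:=t]\phi\mid[\E,e]\phi .
\]
Here $\E$ is an event model: a finite set of events with a relation $\rightarrowtail_i$ for each agent and a formula $\Pre(f)$ for each event $f$. The announcement $[!\psi]$ is the case of a single event with precondition $\psi$, related to itself for all agents. $\PALAS$ allows only announcements, and $\BELAS$ allows no updates.
\end{definition}

We write $\hK_i$ and $\lr{!\psi}$ for the duals, and $\Kv_ia$ for $[x:=a]\K_i\,x\approx a$. In $[x:=t]\phi$ the assignment binds $x$ in $\phi$. The free variables of $[\E,e]\phi$ are those of $\phi$ and of all the preconditions. A \emph{sentence} has no free variables.

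\begin{definition}[Semantics \cite{CTW}]
A model $\M$ has a set of worlds, a constant domain, a relation $R_i$ for each agent, and an interpretation of the names and predicates at each world. Let $\sigma$ assign objects to variables, and let $\sigma_w(t)$ be the value of $t$ at $w$. Atoms, Boolean connectives and $\K_i$ are interpreted as usual, and
\[
\begin{array}{rcl}
\hline
\M,w,\sigma\vDash[x:=t]\phi&\Leftrightarrow&\M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi\\
\M,w,\sigma\vDash[\E,e]\phi&\Leftrightarrow&\M,w,\sigma\vDash\Pre(e)\text{ implies }(\M\otimes\E)^\sigma,(w,e),\sigma\vDash\phi\\
\hline
\end{array}
\]
The worlds of $(\M\otimes\E)^\sigma$ are the pairs $(v,f)$ with $\M,v,\sigma\vDash\Pre(f)$. The relations are defined componentwise, and $(v,f)$ interprets names and predicates as $v$ does. Models and event models are \emph{epistemic}, or S5, if all their relations are equivalence relations.
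\end{definition}

\begin{theorem}[Reduction \cite{CTW}]\label{thm.red}
Every $\DELAS$-formula is equivalent over all models to a $\BELAS$-formula.
\end{theorem}

We may assume that the reduction adds no free variables: truth does not depend on such a variable $x$, so we can bind it by $[x:=a]$. We also use the usual invariance under bisimulations between models with the same domain, where linked worlds must agree on all names and predicates.

\subsection{The classification}

For $k\ge1$ and $\mathbf L$ one of our languages, $\mathbf L^k$ consists of the formulas using only the variables $\bar x=x_1,\dots,x_k$, in preconditions as well. We say that \emph{$k$ variables suffice for $\mathbf L$} over a class of models if every $\BELAS$-sentence is equivalent over that class to an $\mathbf L^k$-sentence in the same vocabulary. Over epistemic models, $\DELAS$ is understood to contain only epistemic event models.

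\begin{theorem}\label{thm.main}
Fix a vocabulary.
\begin{enumerate}
\item Over epistemic models, one variable suffices for $\PALAS$ if the vocabulary is minimal. Otherwise no finite number suffices.
\item Over epistemic models, one variable suffices for $\DELAS$ if the vocabulary is minimal, or is monadic with at least two agents. Otherwise no finite number suffices.
\item Over arbitrary models, no finite number of variables suffices for $\PALAS$ or for $\DELAS$.
\end{enumerate}
\end{theorem}

Part 1 consists of Proposition~\ref{prop.min} and Theorem~\ref{thm.pal}. Part 2 follows from part 1, Proposition~\ref{prop.single}, and Theorems~\ref{thm.one} and~\ref{thm.binary}. Part 3 is Theorem~\ref{thm.K}.

\section{Adding public announcements}\label{sec.pa}

\subsection{Counting by deletion}

\begin{proposition}\label{prop.min}
For a minimal vocabulary, over epistemic models, one variable suffices for $\PALAS$, while no finite number suffices for $\BELAS$.
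\end{proposition}
\begin{proof}
We may assume that the relation is universal. A \emph{valuation} is a complete conjunction of literals over the predicates. The \emph{profile} of an object is the set of valuations of the worlds where $a$ denotes it. We ignore objects with empty profile.

The truth of a $\BELAS^k$-sentence at $w$ is determined by the following data: the valuation of $w$, the profile of the value of $a$ at $w$, and the number of objects of each profile, counted up to $k+1$. To see this, take two models with the same counts and argue by induction on formulas. The invariant is that the current worlds have the same valuation, and that the values of $a$ and of the free variables correspond under a profile-preserving partial bijection. In the step for $\K$ we retain at most $k$ objects. So the value of $a$ at the next world has a partner with the same profile, and this partner is named at a world with the required valuation.

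For a profile $\pi$, define
\begin{align*}
\mathit{pf}_\pi(x)&:=\bigwedge_{v\in\pi}\hK(x\approx a\land v)\land\bigwedge_{v\notin\pi}\neg\hK(x\approx a\land v),\\
\gamma_{\pi,1}&:=\hK[x:=a]\mathit{pf}_\pi(x),\qquad
\gamma_{\pi,j+1}:=\hK[x:=a]\big(\mathit{pf}_\pi(x)\land\hK\lr{!x\not\approx a}\gamma_{\pi,j}\big).
\end{align*}
The announcement leaves the profiles of the other objects unchanged. Hence $\gamma_{\pi,j}$ says that at least $j$ objects have profile $\pi$. Each of the finitely many possible data is therefore described by a $\PALAS^1$-sentence. On the other hand, $\gamma_{\pi,k+2}$ is not determined by these data, so it has no equivalent in $\BELAS^k$.
\end{proof}

Thus fresh variables cannot be avoided in the reduction. The rest of this section proves the following.

\begin{theorem}\label{thm.pal}
For every non-minimal vocabulary and every $k$, some $\BELAS^{5k+30}$-sentence is not equivalent over epistemic models to any $\PALAS^k$-sentence.
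\end{theorem}

\subsection{Locks and rich digraphs}

Digraphs may have loops. Let $\C$ be either the class of all digraphs or the class of symmetric digraphs. All constructions below take place in $\C$. Distinct vertices are \emph{adjacent} if an arc joins them in at least one direction. Cliques, neighbours and connectedness refer to adjacency. Put
\[
n=k+3,\qquad s=2n+1,\qquad m=2s+10 .
\]

\begin{definition}[Lock]
A \emph{lock} $(Q,p,p',B)$ in a digraph consists of a set $Q$ of $n+1$ vertices, an arc $(p,p')$, and a clique $B$ of size $m$ disjoint from $Q\cup\{p,p'\}$, such that each $u\in Q\cup\{p,p'\}$ has exactly $s+r(u)$ neighbours in $B$. Here
\[
r(u)=[u\in Q]+2[u=p]+4[u=p'],
\]
where a bracket is $1$ if its condition holds and $0$ otherwise. The vertices $p,p'$ may coincide or lie in $Q$. We call $Q$ the \emph{anchor}.
\end{definition}

Being a lock depends only on the digraph induced on its vertices. Let $\theta$ be the first-order sentence saying that every clique of size $n+1$ is an anchor. It can be written with $(n+1)+2+m=5k+30$ variables.

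A \emph{patch} $U$ over a set $X$ consists of new vertices and of arcs, each joining a new vertex to a new vertex or to a member of $X$, in either direction. Its \emph{contacts} are the members of $X$ adjacent to new vertices. If the vertex set of a digraph $H$ includes $X$ and avoids the new vertices, $H+U$ is the result of attaching $U$. We call $U$
\begin{itemize}
\item \emph{safe} if, for every such $H$, every lock of $H+U$ that contains a new vertex has a new vertex in its anchor;
\item \emph{full} if, for every such $H$, every $(n+1)$-set $Q\not\subseteq X$ consisting of new vertices and members of $X$ is an anchor in $H+U$.
\end{itemize}
A safe patch over $X$ is also safe over any larger set of old vertices.

\begin{lemma}\label{lem.small}
If $U$ has at most $s$ contacts, a lock of $H+U$ containing a new vertex consists of new vertices and contacts. If $U$ has at most $n$ contacts, it is safe.
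\end{lemma}
\begin{proof}
A lock stays connected when at most $s$ vertices are removed, since $B$ is a clique and every other vertex has more than $s$ neighbours in $B$. Removing the contacts separates the new vertices from $H$. This proves the first statement. The second follows because an anchor has $n+1$ elements.
\end{proof}

A \emph{switch} is a patch $T$ with one or two new vertices over a set $C$ of at most $n$ vertices, together with a pair $(p,p')$ of vertices that are new or in $C$, at least one of them new. It is \emph{on} if $(p,p')$ is an arc of $T$, and \emph{off} otherwise. A \emph{gadget} for a set $Q$ of $n+1$ old vertices is obtained as follows. First attach a switch. Then add a clique $B$ of $m$ new vertices, and join each $u\in Q\cup\{p,p'\}$ to the first $s+r(u)$ members of $B$. The arcs added in this second part go in both directions.

\begin{lemma}\label{lem.gadget}
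Attach a gadget for $Q$ to any digraph. If its switch is off, no lock contains a new vertex. If it is on, exactly one lock does, and its anchor is $Q$.
\end{lemma}
\begin{proof}
There are at most $|Q\cup C|\le s$ contacts. By Lemma~\ref{lem.small}, such a lock lies in $B\cup O$, where $O$ consists of $Q\cup C$ and the new vertices of the switch. As $|O|\le s+2$, a member of $O$ has at most $(s+7)+(s+1)<m-1$ neighbours in $B\cup O$. So the clique of the lock is $B$. The number of neighbours in $B$ determines the role of each remaining vertex. Hence the only candidate is $(Q,p,p',B)$, which is a lock iff the switch is on.
\end{proof}

We often attach patches in a well-ordered sequence. A lock is finite, and later patches add no arcs between earlier vertices. So a lock already exists just after the last patch that contributes a vertex to it.

\begin{lemma}[Completion]\label{lem.complete}
Let $U$ be a countable safe patch over a countable set $X$. Add gadgets one at a time, in at most $\omega$ steps, so that every $(n+1)$-set $Q$ of vertices from $X$, $U$ and the gadgets eventually receives one. Use any switches over subsets of $X$, with the switch for $Q$ on iff $Q\not\subseteq X$. The resulting patch over $X$ is countable, safe and full.
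\end{lemma}
\begin{proof}
Such an enumeration exists by dovetailing, and fullness is immediate. For safety, consider the last patch contributing a vertex to a given lock. Use the safety of $U$ if this patch is $U$, and Lemma~\ref{lem.gadget} if it is a gadget.
\end{proof}

For vertex sets $X\subseteq X'$ of $G$, let $G[X]$ be the induced digraph, and let $G[X'/X]$ be the patch over $X$ that turns $G[X]$ into $G[X']$.

\begin{definition}[Richness]
$G$ is \emph{rich} if it has a non-empty family of countable vertex sets, called \emph{closed}, such that:
\begin{itemize}
\item[(R1)] the union of a closed set and a finite set is included in a closed set;
\item[(R2)] if $X\subseteq X'$ are closed, then $G[X'/X]$ is safe;
\item[(R3)] if $X$ is closed, every countable safe full patch over $X$ is isomorphic over $X$ to $G[X'/X]$ for some closed $X'\supseteq X$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem.rich}
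\begin{enumerate}
\item A rich digraph realizes every one-vertex patch over every set of at most $n$ of its vertices (the \emph{extension property}).
\item Changing finitely many arcs, within $\C$, preserves richness.
\item There are rich digraphs $G^+\vDash\theta$ and $G^-\nvDash\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, view the patch as one over a closed set. It is safe by Lemma~\ref{lem.small}. Complete it by Lemma~\ref{lem.complete}, using as switch a single vertex $p=p'$ with or without a loop. Then apply (R3).

For 2, keep only the closed sets that contain the ends of all changed arcs.

For 3, start from a finite digraph $G_0$. To obtain $G_{t+1}$, attach to $G_t$ a fresh copy of each countable safe full patch, up to isomorphism, over each countable subset of $G_t$. Call these copies \emph{pieces}, and the subsets their \emph{bases}. Well-order the pieces compatibly with their stages, and let $G=\bigcup_tG_t$. Declare a countable $X$ closed if $G_0\subseteq X\subseteq G_t$ for some $t$, and $X$ includes the base and all the new vertices of every piece of which it contains a new vertex.

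Then (R1) holds by closing downwards through the finitely many stages, and (R3) holds by construction. For (R2), note that $G[X'/X]$ is a well-ordered sequence of pieces. The anchor of a lock contains a new vertex of the last piece contributing to the lock, since that piece is safe. So $G$ is rich.

Let $G^-$ arise from a clique $G_0$ of size $n+1$. Every lock has a vertex outside $G_0$. By the same argument so does its anchor, and thus $G_0$ is not an anchor.

Let $G^+$ arise from the empty digraph. Given a clique $Q$ of size $n+1$, take the last piece contributing a vertex $u$ to $Q$. The other members of $Q$ are adjacent to $u$, so they lie in this piece or its base. By fullness, $Q$ is an anchor.
\end{proof}

\subsection{Deleting arcs}

The \emph{atomic type} of a tuple records the equalities and arcs between its entries. Let $\bar c$ be a tuple of vertices, called \emph{parameters}. A \emph{rule} $\delta$ is a set of atomic types of tuples $(\bar c,u,v)$. For $H$ containing $\bar c$, the digraph $\delta(H)$ has the same vertices, and $(u,v)$ is an arc of it iff the type of $(\bar c,u,v)$ in $H$ is in $\delta$. We say that $\delta$ \emph{erodes} $H$ if $\delta(H)\in\C$, the only arcs added are loops, and a vertex gains a loop only if it loses an incident arc.

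\begin{lemma}[Fragility]\label{lem.fragile}
Let $G,G'$ be rich, and let $\bar c,\bar c'$ be tuples in them of length less than $n$ and of the same atomic type. Suppose that $\delta$ erodes $G$. Then one of the following holds:
\begin{enumerate}
\item in both digraphs, $\delta$ changes only arcs with both ends among the parameters;
\item $(\delta(G),\bar c)$ and $(\delta(G'),\bar c')$ are elementarily equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $\bar c$ with $\bar c'$, and let $C$ be the set of parameters. By the extension property, $G$ realizes every atomic type of a tuple $(\bar c,u,v)$ that is possible in $\C$. So the action of $\delta$ on any digraph in $\C$ extending $G[C]$ can be read off from $G$. In particular, $\delta$ never adds arcs other than loops. The \emph{colour} of a vertex outside $C$ records whether it has a loop, and its arcs to and from $C$. Suppose that 1 fails. There are two cases.

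\textbf{(Case I)} $\delta$ deletes an arc between distinct vertices $u,v\notin C$. Fix their colours. Then $\delta$ acts on the possible sets of arcs between $u$ and $v$, and it strictly decreases the size of any set that it changes.

\textbf{(Case II)} $\delta$ changes no arc between distinct vertices outside $C$, but changes some colour. Give a loop weight $1$ and every other arc weight $2$. Since $\delta$ erodes $G$, it strictly decreases the weight of any colour that it changes.

In each case we have a map of a finite set to itself, other than the identity, which lowers everything that it moves. It is not injective, because the image of a lowest moved element is fixed. So there are distinct patches $T,T'$ over $C$, with the same one or two new vertices, such that
\[
\delta(G[C]+T)=\delta(G[C]+T').
\]
In Case I they also give the same colours to the new vertices. Choose a pair $(p,p')$ that is an arc in just one of them. This makes one a switch that is on and the other a switch that is off.

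Call two digraphs $L,R$ extending $G[C]$ \emph{twins} if they have the same vertices, $\delta(L)=\delta(R)$, and, in Case I, each vertex outside $C$ has the same colour in both.

\begin{claim}\label{cl.twins}
Twins remain twins if we attach the same patch to both, or $T$ to one and $T'$ to the other. Unions of chains of twins are twins.
\end{claim}
\begin{claimproof}
Attach the same patch, and consider $u$ and $v$ with $v$ new. If $u$ is new, or $u\in C$, or we are in Case I, then $(\bar c,u,v)$ has the same atomic type on both sides. Otherwise we are in Case II, and $\delta$ leaves the arcs between $u$ and $v$ as they are in the patch.

Now attach $T$ and $T'$. Pairs consisting of new vertices and parameters are handled by the choice of $T,T'$. There are no arcs between new vertices and old vertices outside $C$, and $\delta$ adds none. The statement on unions is clear.
\end{claimproof}

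Consider the bijections $h:X\to Y$, from a subset of $G$ to a subset of $G'$, such that $h$ fixes $C$ pointwise, $G[X]$ and $G'[Y]$ are twins when identified along $h$, and either $X=Y=C$ or both sets are closed. The identity on $C$ is such a map, and each such map is a partial isomorphism from $\delta(G)$ to $\delta(G')$. We show that they form a back-and-forth system, which gives 2.

Given $h$, use (R1) to choose closed sets $X'\supseteq X$ and $Y'\supseteq Y$ containing any requested vertices. Identify $X$ with $Y$, and keep $X'\setminus X$ and $Y'\setminus Y$ disjoint. The patches $U=G[X'/X]$ and $U'=G'[Y'/Y]$ are safe, by (R2) or by Lemma~\ref{lem.small}. By Claim~\ref{cl.twins}, the following are twins:
\[
L=G[X]+U+U'=G[X']+U',\qquad R=G'[Y]+U+U'=G'[Y']+U .
\]
Complete both by Lemma~\ref{lem.complete}, using a common enumeration and the switches $T,T'$. On the left, the switch for $Q$ is on iff $Q\not\subseteq X'$. On the right, it is on iff $Q\not\subseteq Y'$. Corresponding gadgets differ at most in their switches, so the results $L^*,R^*$ are again twins.

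Now $L^*$ extends $G[X']$ by a countable safe full patch, and $R^*$ extends $G'[Y']$ in the same way. By (R3) they are realized on closed sets of $G$ and $G'$, over $X'$ and $Y'$ respectively. The induced bijection between these sets is the required extension of $h$.
\end{proof}

\subsection{From digraphs to epistemic models}

Fix a non-minimal vocabulary. For any digraph $G$ with at least one arc, define an epistemic model $\M(G)$. Its objects are the vertices and its worlds are the arcs. At $(u,v)$ the name $a$ denotes $u$. The remaining data, and the class $\C$, depend on the vocabulary.
\begin{itemize}
\item[(A)] Suppose there is a second name $b$ or a predicate $P$ of positive arity. Let $\C$ contain all digraphs, and let all relations be universal. At $(u,v)$, let $b$ denote $v$. If there is no second name, let $P$ denote $\{(v,\dots,v)\}$ instead.
\item[(B)] Otherwise there are at least two agents. Let $\C$ consist of the symmetric digraphs. Agent $2$ relates $(u,v)$ to $(u',v')$ iff $\{u,v\}=\{u',v'\}$. All other relations are universal.
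\end{itemize}
Any further names behave like $a$, and any further predicates are empty.

\begin{lemma}\label{lem.types}
Let $G,G'$ be rich, with arcs $(u,v),(u',v')$ and assignments $\sigma,\sigma'$. Suppose that $(\sigma\bar x,u,v)$ and $(\sigma'\bar x,u',v')$ have the same atomic type. Then for all $\phi\in\PALAS^k$,
\[
\M(G),(u,v),\sigma\vDash\phi\iff\M(G'),(u',v'),\sigma'\vDash\phi .
\]
\end{lemma}
\begin{proof}
We use induction on $\phi$, for all rich digraphs simultaneously. Call the two tuples $\bar c$ and $\bar c'$. They have length $k+2=n-1$. Atoms, Boolean connectives and assignments are immediate. For $\K_i$, two uses of the extension property match the ends of any accessible arc, and accessibility depends only on equalities.

Let $\phi=[!\psi]\chi$. By the induction hypothesis we may assume that $\psi$ holds at both worlds. Let $G_\psi$ and $G'_\psi$ retain the arcs satisfying $\psi$ under $\sigma$ and $\sigma'$. The updated models are $\M(G_\psi)$ and $\M(G'_\psi)$. By the induction hypothesis for $\psi$, one rule with parameters $\sigma\bar x$, respectively $\sigma'\bar x$, defines both $G_\psi$ and $G'_\psi$. In case (A), let $\delta$ be this rule, viewed as having parameters $\bar c$.

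In case (B), $G_\psi$ need not be symmetric. \emph{Fold} it by replacing each arc $(y,z)$ whose reverse is missing by the loop $(y,y)$. Folding preserves the value of $a$, is onto the arcs of the folded digraph, and maps each class of agent $2$ onto such a class. So it is a bisimulation. By the extension property, whether $y$ has an arc to be folded depends only on the atomic type of $(\sigma\bar x,y)$, in the same way in $G$ and $G'$. Hence one rule $\delta$ defines both folded digraphs. The current world is folded on one side iff it is folded on the other.

In both cases $\delta$ erodes $G$. It remains to compare $\chi$ in $\M(\delta(G))$ and $\M(\delta(G'))$, at worlds given by corresponding entries of $\bar c$ and $\bar c'$. Apply Lemma~\ref{lem.fragile}. In its first alternative, both digraphs are still rich by Lemma~\ref{lem.rich}, and $\bar c,\bar c'$ still have the same atomic type. So the induction hypothesis for $\chi$ applies. In its second alternative, replace $\chi$ by a $\BELAS$-equivalent. The truth conditions of that formula in $\M(H)$ are first-order over $H$, uniformly in $H$. So elementary equivalence gives the result.
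\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.pal}]
In a rich digraph every vertex has an outgoing arc. So $\exists x$ is expressed by $\hK_1[x:=a]$. In case (A), ``$(x,y)$ is an arc'' is expressed by $\hK_1(x\approx a\land y\approx b)$ or by $\hK_1(x\approx a\land Py\cdots y)$. In case (B) it is expressed by
\[
\hK_1\big(x\approx a\land\hK_2\,y\approx a\land\K_2(x\approx a\lor y\approx a)\big).
\]
This translates $\theta$ into a $\BELAS^{5k+30}$-sentence that is true throughout $\M(G^+)$ and false throughout $\M(G^-)$. Choose a loop in each digraph, and assign its vertex to all variables. By Lemma~\ref{lem.types} these two worlds agree on $\PALAS^k$.
\end{proof}

The theorem gives a formal reason to prefer assignments to a list of special modalities. Call an operator \emph{$\PALAS$-definable} if it is given by a $\PALAS$-sentence with placeholders for sentences. Examples are $\K_i$, $\Kv_i$, announcements, public inspections and the conditional operators defined in \cite{CTW}. Finitely many such operators generate a sublanguage of some $\PALAS^k$, since nested occurrences can reuse their variables. As in Gabbay's argument for temporal connectives \cite{Gabbay}, we obtain:

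\begin{corollary}
For a non-minimal vocabulary, no finite set of $\PALAS$-definable operators expresses all $\BELAS$-sentences over epistemic models.
\end{corollary}

\section{Adding event models}\label{sec.em}

With a single agent, epistemic event models bring nothing new.

\begin{proposition}\label{prop.single}
With one agent, $\DELAS^k$ and $\PALAS^k$ are equally expressive over epistemic models.
\end{proposition}
\begin{proof}
Let $\psi$ be the disjunction of the preconditions of the events equivalent to $e$. Linking $(w,f)$ to $w$, for $f$ equivalent to $e$, is a bisimulation between the product and the restriction to $\psi$. So $[\E,e]\phi$ is equivalent to $\Pre(e)\to[!\psi]\phi$.
\end{proof}

\subsection{Monadic vocabularies}

\begin{theorem}\label{thm.one}
Let the vocabulary be monadic, with agents $1,\dots,g$ and $g\ge2$. From every $\BELAS$-sentence one can compute a $\DELAS^1$-sentence, with epistemic event models only, that is equivalent to it over epistemic models.
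\end{theorem}

Let $x$ be the variable that we keep. An \emph{$x$-sentence} is a $\BELAS$-sentence with no other variable. For $y\ne x$, the \emph{$y$-atoms} are $y\approx b$ and $Py$, where $b$ is a name and $P$ is unary. A formula is \emph{tidy} if it is built from $x$-sentences and such atoms by Boolean connectives, the $\K_i$, and assignments $[y:=b]$, where $y\neq x$ is not assigned again within the scope.

\begin{lemma}\label{lem.tidy}
Every $\BELAS$-sentence in a monadic vocabulary is equivalent to a tidy sentence.
\end{lemma}
\begin{proof}
Rename the bound variables so that they differ from each other and from $x$. Remove assignments $[y:=z]$ of variables by substitution, and replace $y\approx y$ by $\top$. It remains to remove equalities between distinct variables. Work from the innermost assignments outwards. If $y\approx z$ occurs in $[z:=b]\psi$ with $y$ free, replace this subformula by
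\[
(y\approx b\land[z:=b]\psi_\top)\lor(y\not\approx b\land[z:=b]\psi_\bot),
\]
where $\psi_\top$ and $\psi_\bot$ have $\top$ and $\bot$ in place of the equalities between $y$ and $z$.
\end{proof}

In a tidy sentence, the value of $y$ matters only through the worlds at which the $y$-atoms hold. If we had spare propositional letters and postconditions, we could record this information and release $y$. We have neither. Instead we record it in the event component of a product, and make the events recognizable by $x$-sentences.

Write $\Box\phi$ for $\bigwedge_i\K_i\phi$, and $\Diamond$ for its dual. \emph{Distance} counts steps along the union of the relations. Let $\nu$ be the $x$-sentence $\bigvee_i\neg\Kv_ia$.

\begin{lemma}\label{lem.elim}
Let $[y:=a]\chi$ be a tidy sentence of modal depth $d$. One can construct an epistemic event model $\E$ whose preconditions use only $x$, a set $E_0$ of its events, and a tidy sentence $\chi^\sharp$, such that $[y:=a]\chi$ is equivalent over epistemic models to
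\[
\big(\neg\Diamond^d\nu\land\chi[a/y]\big)\ \lor\ \Big(\Diamond^d\nu\land[!\Diamond^{2d}\nu][x:=a]\bigwedge_{e\in E_0}[\E,e]\chi^\sharp\Big).
\]
The variables of $\chi^\sharp$ are among $x$ and those of $\chi$, and do not include $y$.
\end{lemma}
\begin{proof}
\textbf{The event model.} Let $\lambda_0(y),\dots,\lambda_{h-1}(y)$ list the complete conjunctions of $y$-atoms and their negations. The \emph{main events} are the pairs $(r,c)\in\mathbb Z_h^2$, with preconditions $\lambda_{r+c}(x)$. Call the rows and columns of this square \emph{lines}, and number them $\ell=1,\dots,2h$. At any world, exactly one event of each line is executable. Let $E_0$ be any line.

Put $n_\ell=3^\ell(d+1)$. Each line $\ell$ has a \emph{tail} of further events $t^\ell_1,\dots,t^\ell_{4n_\ell}$. The first $2n_\ell$ are \emph{stem events}, with precondition $\top$. The others are \emph{tip events}, with precondition $x\approx a\land\nu$. Let $(i,i')$ be $(1,2)$ if $\ell$ is a row and $(2,1)$ if it is a column. Omitting superscripts, we declare the following to be equivalence classes:
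\[
\begin{array}{ll}
\text{for } i: & \ell\cup\{t_1\},\ \{t_2,t_3\},\ \{t_4,t_5\},\ \dots,\ \{t_{4n_\ell}\};\\
\text{for } i': & \{t_1,t_2\},\ \{t_3,t_4\},\ \dots,\ \{t_{4n_\ell-1},t_{4n_\ell}\}.
\end{array}
\]
For agents other than $1$ and $2$, the main events form one class and all other classes are singletons. Define the $x$-sentences
\[
\mathit{end}_\ell:=\Box^{2n_\ell-2}\neg\nu,\qquad
\mathit{line}_\ell:=\big(\hK_i\hK_{i'}\hK_3\cdots\hK_g\big)^{2n_\ell}\,\mathit{end}_\ell .
\]

\textbf{The announcement.} Evaluate at a world $w_0$ where $a$ denotes $o$. If $\Diamond^d\nu$ fails, then $a$ denotes $o$ at all worlds within distance $d$. So $[y:=a]\chi$ has the same truth value as $\chi[a/y]$.

Suppose that $\Diamond^d\nu$ holds, and let $\M$ be the result of announcing $\Diamond^{2d}\nu$. All worlds within distance $d$ of $w_0$ survive, so the truth of $[y:=a]\chi$ at $w_0$ is unchanged. Every equivalence class on which $a$ varies survives entirely, so $\nu$ keeps its truth values. Shortest paths from surviving worlds to $\nu$-worlds survive too. Consequently:
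\begin{itemize}
\item[(i)] every world of $\M$ is within distance $2d$ of a $\nu$-world;
\item[(ii)] within distance $d$ of $w_0$ there is a $\nu$-world $w_1$ where $a$ denotes $o$.
\end{itemize}
For (ii), take a $\nu$-world nearest to $w_0$. The value of $a$ cannot change on a shortest path to it. Let $\N$ be the product of $\M$ and $\E$, with $o$ assigned to $x$.

\begin{claim}\label{cl.end}
In $\N$, the sentence $\mathit{end}_\ell$ holds at every world $(w,t^\ell_{4n_\ell})$. If it holds at $(w,e)$, then $e$ is one of the last two events of tail $\ell$, or a tip event of a tail $\ell'>\ell$.
\end{claim}
\begin{claimproof}
For $j\ge2n_\ell+2$, all events related to $t^\ell_j$ are tip events, which force $a$ to denote $o$. So $\nu$ fails at $(w,t^\ell_j)$. This proves the first statement.

If $t$ is a stem event and $w$ satisfies $\nu$, then so does $(w,t)$. From a main or stem event we can reach a stem event in at most one step, without changing the world. By (i) we then reach a $\nu$-world, in at most $2d+1\le2n_\ell-2$ steps altogether. So $e$ must be a tip event, say $t^{\ell'}_j$. Its precondition implies that $w$ satisfies $\nu$. Hence $\nu$ holds at $(w,t^{\ell'}_{2n_{\ell'}})$, which is $j-2n_{\ell'}$ steps away. It follows that $j-2n_{\ell'}\ge2n_\ell-1$. Since $j\le4n_{\ell'}$, the second statement follows.
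\end{claimproof}

\begin{claim}\label{cl.line}
Let $(w,e)$ be a world of $\N$, where $w$ is within distance $d$ of $w_0$ and $e$ is a main event or the first event of a tail. If $e\in\ell$, then $\mathit{line}_\ell$ holds at $(w,e)$. If $\mathit{line}_\ell$ holds there, then $e\in\ell\cup\{t^\ell_1\}$.
\end{claim}
\begin{claimproof}
A path witnessing $\mathit{line}_\ell$ has $2n_\ell$ rounds, each with one step for every agent.

Let $e\in\ell$. In round $j$, move the event to $t_{2j-1}$ by agent $i$ and to $t_{2j}$ by agent $i'$. Meanwhile move the world along a path of length at most $2d$ from $w$ to $w_1$, one step per round, and keep it fixed otherwise. The first $n_\ell\ge2d$ rounds use only stem events, and all tip events are executable at $w_1$. So this is a path in $\N$. It ends at $(w_1,t^\ell_{4n_\ell})$, where $\mathit{end}_\ell$ holds.

Conversely, take a witnessing path. Relative to a given tail, let $t_{2j-1}$ and $t_{2j}$ have \emph{height} $j$, and let all events outside that tail have height $0$. Only one agent can change this height, and only by one per step. The initial height is at most $1$, so the final height is at most $2n_\ell+1$. Tip events of a tail $\ell'>\ell$ have height greater than $n_{\ell'}\ge2n_\ell+1$ and are out of reach. By Claim~\ref{cl.end}, the path ends at height $2n_\ell$ in tail $\ell$. Unless $e=t^\ell_1$, it starts at height $0$ relative to this tail. Then every $i$-step must increase the height, including the very first step of the path. So $e\rightarrowtail_it^\ell_1$, and $e\in\ell$.
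\end{claimproof}

\textbf{Decoding.} For a main event $f$ in row $\ell$ and column $\ell'$, put $\mathit{is}_f:=\mathit{line}_\ell\land\mathit{line}_{\ell'}$. At the worlds $(w,e)$ of Claim~\ref{cl.line}, this sentence holds iff $e=f$. Let $\mathit{main}$ be the disjunction of all the $\mathit{is}_f$. Define $\psi^\sharp$ for the subformulas $\psi$ of $\chi$, including those inside $x$-sentences, by
\begin{align*}
\alpha^\sharp&:=\bigvee\{\mathit{is}_{(r,c)}\mid\alpha\text{ occurs unnegated in }\lambda_{r+c}(y)\}\quad\text{for a $y$-atom }\alpha,\\
(\K_j\psi)^\sharp&:=\K_j(\mathit{main}\to\psi^\sharp).
\end{align*}
Other atoms are unchanged, and $\sharp$ commutes with Boolean connectives and assignments. Then $\chi^\sharp$ is a tidy sentence with the stated variables.

Let $\sigma(y)=o$, let $(w,e)$ be a world of $\N$ with $e$ main, and suppose that the modal depth of $\psi$ plus the distance from $w_0$ to $w$ is at most $d$. Induction on $\psi$ gives
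\[
\M,w,\sigma\vDash\psi\iff\N,(w,e),\sigma\vDash\psi^\sharp .
\]
For $y$-atoms, use the precondition of $e$. For $\K_j$, all successors of $(w,e)$ fall under Claim~\ref{cl.line}, so $\mathit{main}$ selects exactly those with a main event. Moreover, the $j$-class of $e$ includes a line, so every $j$-successor of $w$ occurs among the selected worlds. The other cases are immediate, as $y$ is never reassigned. Taking $\psi=\chi$ and $w=w_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.one}]
By Lemma~\ref{lem.tidy} it suffices to treat tidy sentences. Use induction on the number of variables other than $x$. A tidy sentence is built by Boolean connectives and the $\K_i$ from $x$-sentences and sentences $[y:=a]\chi$. Rewrite each of the latter by Lemma~\ref{lem.elim}. Both $\chi[a/y]$ and $\chi^\sharp$ are tidy sentences to which the induction hypothesis applies. We may replace them by their equivalents, since epistemic updates preserve epistemic models.
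\end{proof}

\subsection{Predicates of higher arity}\label{sec.binary}

A binary predicate lets a newly stored object interact with many earlier ones. This cannot be recorded in advance.

\begin{theorem}\label{thm.binary}
Suppose there are at least two agents and a predicate of arity at least $2$. For every $k$, some $\BELAS^{k+2}$-sentence is not equivalent over epistemic models to any $\DELAS^k$-sentence.
\end{theorem}
\begin{proof}
By repeating the last argument we may treat the predicate $P$ as binary. Other predicates will be empty, and all names will behave like $a$. Let $q=k+1$ and $[q]=\{1,\dots,q\}$. The domain of $\M$ is the disjoint union of $\{0,\dots,q\}$ and an infinite set $Z$. Its worlds are as follows, where $F\subseteq Z$ is finite and $z\in Z$:
\[
\begin{array}{l|c|c}
\text{world}&a&P\\\hline
w_j\quad(j\in[q])&j&\emptyset\\
(F,z)&z&\{(z,z)\}\\
(F,z,S)\quad(S\subseteq[q],\text{ with }q-|S|\text{ odd iff }z\in F)&0&S\times\{z\}
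\end{array}
\]
Agent $2$ has the universal relation. For the other agents, each $w_j$ is alone in its class, and the worlds with a given $F$ form a class. Obtain $\M^-$ by deleting the worlds with $F=\emptyset$. Consider the sentence
\[
\hK_2[x_1:=a]\cdots\hK_2[x_q:=a]\Big(\bigwedge_{i<j}x_i\not\approx x_j\land\hK_2\big(Paa\land\K_1(Paa\to[y:=a]\hK_1\bigwedge_jPx_jy)\big)\Big).
\]
It says that for some $F$, the world $(F,z,[q])$ exists for all $z$. So it is true in $\M$ and false in $\M^-$.

The \emph{flip} $\pi_{j,z}$ fixes $w_1,\dots,w_q$ and toggles $z$ in the component $F$ of every other world. In the worlds $(F,z,S)$ with this particular $z$, it also toggles $j$ in $S$. Let $\N$ result from $\M$ by finitely many updates, so that its worlds have the form $(w,\bar e)$. Call $\N$ \emph{$z$-symmetric} if its set of worlds is closed under $(w,\bar e)\mapsto(\pi_{j,z}w,\bar e)$ for all $j$. These maps are then involutions of $\N$ preserving the relations and the names.

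\begin{claim}\label{cl.a}
Let $\N$ be $z$-symmetric. If no free variable of $\phi\in\DELAS$ has value $j$, then $\pi_{j,z}$ preserves the truth of $\phi$.
\end{claim}
\begin{claimproof}
By Theorem~\ref{thm.red} we can use induction on $\phi\in\BELAS$. The flip affects only the pair $(j,z)$ in $P$, and only at worlds where $a$ denotes $0$. So atoms are preserved. Boolean connectives and $\K_i$ are immediate. For an assignment the induction hypothesis applies, unless the stored value is $j$. In that case the world is some $(w_j,\bar e)$, which the flip fixes.
\end{claimproof}

\begin{claim}\label{cl.b}
Let $\N$ be $z$-symmetric. If none of $x_1,\dots,x_k$ has value $z$, then every $\pi_{j,z}$ preserves the truth of every $\phi\in\DELAS^k$.
\end{claim}
\begin{claimproof}
Use induction on $\phi$, for all $\N$ simultaneously. Atoms, Boolean connectives and $\K_i$ are as before. For an update, the induction hypothesis for the preconditions shows that the product is $z$-symmetric, so the hypothesis applies in the product. For an assignment it applies unless the stored value is $z$. In that case the world is some $((F,z),\bar e)$, on which all the flips $\pi_{j,z}$ agree. As $q>k$, some $j$ is not the value of any of $x_1,\dots,x_k$. Apply Claim~\ref{cl.a} with this $j$.
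\end{claimproof}

Now let $\N$ be $z$-symmetric for all but finitely many $z$, and obtain $\N^-$ by deleting the worlds with $F=\emptyset$. We show by induction that $\N$ and $\N^-$ agree on $\DELAS^k$ at all worlds of $\N^-$. Only two cases need an argument.

For $\K_2\phi$, suppose that a deleted successor falsifies $\phi$. Choose $z$ as in Claim~\ref{cl.b}. A flip $\pi_{j,z}$ moves this successor into $\N^-$, where it still falsifies $\phi$ as a world of $\N$. It remains a successor, since its events are unchanged and $R_2$ is universal in $\M$.

For an update, the preconditions agree by the induction hypothesis. So updating $\N^-$ amounts to updating $\N$ and then deleting. By Claim~\ref{cl.b}, the update of $\N$ is again $z$-symmetric for all but finitely many $z$, and the induction hypothesis applies.

In particular, $\M,w_1$ and $\M^-,w_1$ agree on all $\DELAS^k$-sentences.
\end{proof}

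\subsection{Arbitrary models}

In arbitrary models a world may have no successors, and no update can attach anything to such a world. This rules out a collapse for every vocabulary.

\begin{theorem}\label{thm.K}
For every vocabulary and every $k$, some $\BELAS^{2k+2}$-sentence is not equivalent to any $\DELAS^k$-sentence, even over finite models.
\end{theorem}
\begin{proof}
Let $q=2k+2$. We use models with domain $\{0,\dots,q\}$ in which all predicates are empty, all names behave like $a$, and all relations other than $R_1$ are empty. Such a model is \emph{layered} if its worlds are divided into layers $1,\dots,q+3$, with $R_1$ leading only from one layer to the next, and $a$ denotes $j$ on layer $j\le q$, denotes $0$ on layers $q+1$ and $q+2$, and denotes members of $[q]$ on the last layer. Updates preserve layered models.

Call the worlds of the last three layers \emph{bags}, \emph{twigs} and \emph{leaves}. The \emph{content} of a leaf is the value of $a$. The content of a twig or bag is the set of contents of its successors. So the content of a bag is a subset of $\mathcal P([q])$.

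Let $\M$ consist of a chain through the first $q$ layers, followed by one finite bag of each possible content. Let $\M^-$ omit the bag with content $\mathcal P([q])$. Their roots are distinguished by
\[
[x_1:=a]\hK_1\cdots[x_q:=a]\hK_1\bigwedge_{v\subseteq[q]}\hK_1\Big(\bigwedge_{j\in v}\hK_1\,x_j\approx a\land\bigwedge_{j\notin v}\neg\hK_1\,x_j\approx a\Big).
\]

A \emph{step} is a triple $(\E,e,\sigma)$ with preconditions in $\DELAS^k$. A world \emph{survives} a finite sequence of steps if they can be executed there one after another.

\begin{claim}\label{cl.bag}
If a bag with content $\mathcal P([q])$ survives a sequence of steps, then for some $v\subseteq[q]$, so does every bag with content $\mathcal P([q])\setminus\{v\}$.
\end{claim}
\begin{claimproof}
First consider one step. Let $J$ be the set of non-zero values among $\sigma\bar x$, so $|J|\le k$. The \emph{view} of a bag, twig or leaf is its content with every member of $[q]\setminus J$ replaced by a single symbol $*$. Two worlds on the same layer with the same view satisfy the same $\BELAS$-formulas, provided the free variables have values in $J\cup\{0\}$. For leaves this holds because only the equalities between $a$ and the free variables matter. For twigs and then bags it follows by induction on formulas, since assignments there store values in $J\cup\{0\}$. By Theorem~\ref{thm.red}, such worlds agree on all preconditions of the step.

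An event $f$ executable at a twig thus changes its content $v$ to $v\cap X_f$, where $X_f$ is independent of the twig and either includes $[q]\setminus J$ or is disjoint from it. Write $v=A\cup B$ with $A=v\cap J$ and $B=v\setminus J$. If $B\ne\emptyset$, executability of $f$ depends only on $A$. Hence there are sets $F(A),F'(A)\subseteq\mathcal P(A)$ such that the step acts on the content of a surviving bag as follows. Each member $A\cup B$ with $B\neq\emptyset$ is replaced by the members of
\[
\{A'\cup B\mid A'\in F(A)\}\cup F'(A),
\]
and each subset of $J$ is replaced by some subsets of $J$. In particular, survival and the resulting content depend only on the old content.

Call $v$ \emph{large} if $|v|>k$, and call $S\subseteq\mathcal P([q])$ \emph{ample} if it contains all large sets. As $[q]\setminus J$ has at least $k+2$ elements, each large $v$ has a large \emph{partner} $v^*\ne v$ with $v^*\cap J=v\cap J$. So for ample $S$ and large $v$, the contents $S$ and $S\setminus\{v\}$ give the same view, and both survive the step or neither does. Suppose that they do.

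\textbf{(Case I)} $F(A)=\{A\}$ for all $A\subseteq J$. Then the step leaves the large members unchanged, so it sends $S$ to an ample $S'$. For every large $v$ it sends $S\setminus\{v\}$ to $S'\setminus\{v\}$, since $v^*$ supplies $F'(v\cap J)$.

\textbf{(Case II)} Otherwise, some $A$ satisfies $F(A)\subseteq\bigcup_{A'\ne A}F(A')$. Indeed, suppose that each $F(A)$ had a member $p(A)$ lying in no other $F(A')$. Then $p$ would be injective with $p(A)\subseteq A$, hence the identity, and we would be in Case I. For such an $A$, put $v=A\cup([q]\setminus J)$. Everything that $v$ produces is also produced by $v^*$ or by one of the large sets $A'\cup([q]\setminus J)$ with $A'\neq A$. So $S$ and $S\setminus\{v\}$ have the same result.

Now take a sequence of steps. Choose $v$ according to its first step in Case II, or take any large $v$ if there is none. Until that step the two contents have the form $S$ and $S\setminus\{v\}$ with $S$ ample. Afterwards they are equal.
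\end{claimproof}

Call two worlds on layer $q$ \emph{similar} if every sequence survived by a successor of either is survived by a successor of the other. Call two worlds on the same layer $j<q$ similar if every successor of either is similar to a successor of the other. By Claim~\ref{cl.bag}, the roots of $\M$ and $\M^-$ are similar.

We show by induction that similar worlds of layered models agree on $\DELAS^k$ under every $\sigma$. Atoms, Boolean connectives, assignments, and modalities on layers $j<q$ are immediate. On layer $q$, a successor falsifies $\phi$ iff it survives the announcement of $\neg\phi$. This handles $\K_1\phi$.

For $[\E,e]\phi$, similar worlds agree on all preconditions by the induction hypothesis. Downward induction on the layers then shows that, for similar $w,w'$ and any event $e$ executable there, $(w,e)$ and $(w',e)$ are similar. On layer $q$ this holds because a successor $(u,f)$ exists and survives a sequence iff $u$ survives $(\E,f,\sigma)$ followed by that sequence. The induction hypothesis for $\phi$ completes the proof.
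\end{proof}

\section{Future directions}\label{sec.future}

We have determined when announcements and event models can take the place of all but finitely many variables. Several questions remain.
\begin{itemize}
\item Our epistemic lower bounds use infinite models. Does Theorem~\ref{thm.pal} hold over finite models with one agent and two names? This seems related to edge reconstruction of finite digraphs.
\item Where no finite number suffices, the hierarchy of $k$-variable fragments is infinite. We have not shown that every level is strict.
\item The factual changes of \cite{CTW} can copy and exchange the values of names. Do they alter the second row of the table?
\item Theorem~\ref{thm.K} relies on worlds without successors. It would be interesting to classify $\DELAS$ over KD45 and over S4.
\end{itemize}

\end{document}
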